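# Relative likelihood as representation insensitive prediction under exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rule that predicts the next observation of a categorical variable by keeping every distribution whose relative likelihood is at least $e^{-r}$. We prove that there is a universal constant $r_0>0$ such that, for $0<r\le r_0$, this rule is exactly robust Bayesian: on each finite set of categories there is one set of proper priors whose posterior means, after every sample, have the likelihood region as their closure. The resulting predictive system is regularly exchangeable, representation insensitive and specific, but not mixing. This answers open questions of De Cooman, Miranda and Quaeghebeur, and shows that their characterization of the Imprecise Dirichlet-Multinomial Model fails without its mixing assumption. For arbitrary $r>0$, a modified rule has the same three properties for every finite horizon. Its lower prevision for a gamble equals the likelihood bound once the gamble's sample sum of squares is large enough relative to its squared range. The constant $r_0$ is not explicit, and we leave open whether the modification is ever needed.

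*Key words:* Immediate prediction, lower prevision, regular exchangeability, representation insensitivity, specificity, empirical likelihood, Wilson's integral.

## 1 Introduction

Suppose that a subject records the colors of balls drawn from an urn about which she knows nothing, and must state her beliefs about the next color after each draw. She may want her predictions to meet three requirements. They should come from updating a set of exchangeable probability models. They should not depend on how she names or groups the colors. And if she learns that the next ball is red or green, earlier balls of other colors should cease to matter.

De Cooman, Miranda and Quaeghebeur [1] study these requirements under the names *regular exchangeability*, *representation insensitivity* and *specificity*. All three hold for the Imprecise Dirichlet-Multinomial Model (IDMM) of Walley and Bernard [2,3]. This model is a *mixing* system: its predictions are convex combinations of the sample mean and the vacuous lower prevision. Theorem 11 of [1] uses specificity to single out the IDMM among mixing systems. Questions (i) and (iv) of that paper ask whether any non-mixing system has the first two properties, or all three.

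There is a much older way to make imprecise predictions. The subject can keep every distribution whose likelihood is at least a fixed fraction $e^{-r}$ of the maximum. This gives the intervals of Wilks [4], the empirical likelihood of Owen [5], and the likelihood-based credal sets of Antonucci, Cattaneo and Corani [6]. It is usually presented as an alternative to updating a set of priors, and it does not look like such updating, because the subject discards and readmits distributions as the data arrive.

We show that for small $r$ the two procedures give exactly the same predictions, at every sample size and for any number of categories. The likelihood rule then meets all three requirements. For arbitrary $r$ we obtain the three properties after allowing boundedly many changes to the sample. This modification has no effect on a gamble whose observed values vary sufficiently. In particular, a subject who meets all three requirements can eventually report exactly the usual 95% likelihood intervals.

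The closest later work on these requirements is by De Cooman, De Bock and Diniz [7]. They treat prediction of any number of future observations, and construct infinitely many representation insensitive and specific inference systems. Those of their examples that learn the observed frequencies make the immediate predictions of an IDMM or of Haldane's model. In robust Bayesian analysis, DeRobertis and Hartigan [8] showed that an interval of prior measures gives a range of posterior means whose width is asymptotically a fixed number of standard errors. That yields agreement with likelihood intervals to first order, whereas our problem requires equality at finite samples. Bayesian empirical likelihood [9] concerns a different question, namely the use of the empirical likelihood in place of a likelihood in Bayes's rule.

Section 2 defines the likelihood systems and gives their elementary properties. Section 3 constructs the priors that we need, and Section 4 derives regular exchangeability. The Conclusions describe what remains open. All proofs are in the Appendix.

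## 2 Predictive systems and likelihood

### 2.1 Three requirements

Let $\mathscr X$ be a finite non-empty set of categories, and $\Delta_{\mathscr X}$ its simplex of mass functions. A *gamble* is a map $f\colon\mathscr X\to\mathbb R$, and we write $p(f):=\sum_xp_xf(x)$. A sample is summarized by its count vector $m\in\mathbb N_0^{\mathscr X}$. We write $|\cdot|$ for the $\ell^1$-norm, so that $|m|$ is the sample size, and $e_x$ for the count vector of one observation of $x$. For $A\subseteq\mathscr X$, the restriction of $m$ to $A$ is $m|_A$, and its total is $m_A$.

A *predictive system* with horizon $N$ gives a lower prevision $\underline P(\cdot|m)$ for every $\mathscr X$ and every $m$ with $|m|<N$. It is *coherent* if each of these is a lower envelope of expectations. We use the following notions from [1].

The system is *regularly exchangeable* if for each $\mathscr X$ there is a set of exchangeable laws on $\mathscr X^N$, each giving positive probability to every sample of size less than $N$, such that every $\underline P(\cdot|m)$ is the lower envelope of their predictions for the next observation. The same set must serve for all $m$.

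It is *representation insensitive* if $\underline P(f\circ\rho|m)=\underline P(f|\rho m)$ for every onto map $\rho\colon\mathscr X\to\mathscr Y$ and every gamble $f$ on $\mathscr Y$. Here $(\rho m)_y:=m_{\rho^{-1}(y)}$, and we define $\rho p$ in the same way.

It is *specific* if
$$\underline P(f|m,A)=\underline P\bigl(f|_A\,\big|\,m|_A\bigr)\quad\text{whenever }m_A>0.\tag{1}$$
The left-hand side is the infimum of $p(f|A)$ over all $p$ that dominate $\underline P(\cdot|m)$ and have $p(A)>0$. This is regular extension [10, Appendix J]. When $\underline P(A|m)>0$, it coincides with the Generalized Bayes Rule used in [1].

Finally, the system is *mixing* if $\underline P(f|m)=\varepsilon_{|m|}\bar f_m+(1-\varepsilon_{|m|})\min f$ for some numbers $\varepsilon_n\in[0,1]$ with $\varepsilon_0=0$. Here $\bar f_m:=\sum_xm_xf(x)/|m|$ is the sample mean.

### 2.2 Likelihood systems

For $p\in\Delta_{\mathscr X}$, let
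$$D(m,p):=\sum_{x\colon m_x>0}m_x\log\frac{m_x}{|m|\,p_x}\in[0,\infty].$$
Then $e^{-D(m,p)}$ is the likelihood of $p$ divided by the maximum likelihood, and $D(0,p)=0$. We use the same formula for non-negative real counts.

**Definition 1 (Likelihood system)** *For $r>0$, the likelihood system $\sigma_r^N$ has the lower previsions*
$$\underline P_r(f|m):=\min\{p(f)\colon D(m,p)\le r\}.$$

Since $D(m,\cdot)$ is convex with minimum zero, the region $\{D(m,\cdot)\le r\}$ is the closure of $\{D(m,\cdot)<r\}$.

To deal with large $r$, we also let the subject insert or delete observations, at a price $\eta>0$ each. Put
$$C_\eta(m,p):=\min_{k\in\mathbb N_0^{\mathscr X}}\bigl[D(k,p)+\eta|k-m|\bigr].$$

**Definition 2 (Edited likelihood system)** *For $r,\eta>0$, the system $\sigma_{r,\eta}^N$ has the lower previsions*
$$\underline P_{r,\eta}(f|m):=\inf\{p(f)\colon C_\eta(m,p)<r\}.$$

Fewer than $r/\eta$ observations can be edited, whatever the sample size. For $\eta\ge r$ we recover $\sigma_r^N$. Neither definition depends on $N$.

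Two of the three requirements follow from familiar properties of profile likelihood.

**Proposition 1** *For all $r,\eta>0$ and all $N$, the systems $\sigma_r^N$ and $\sigma_{r,\eta}^N$ are coherent, representation insensitive and specific. Moreover, $\underline P_r(A|m)>0$ whenever $m_A>0$.*

As in [1], let $\varphi(n,k)$ be the lower probability of a non-trivial event that has occurred $k$ times in $n$ trials. For a mixing system, $\varphi$ is additive in $k$.

**Proposition 2** *Let $r>0$ and $N\ge3$. Then $\sigma_r^N$ satisfies $\varphi(2,2)>2\varphi(2,1)$, so it is not mixing. Some of its lower previsions differ from the natural extension of their restriction to events.*

## 3 Which predictions can a prior realize?

Regular exchangeability is the difficult requirement. A prior that reaches the edge of the likelihood region after one sample must stay inside the region after every other sample. Neighboring samples have almost the same regions and almost the same posteriors, so there is little room for error.

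By a *prior* we mean a Borel probability measure $\pi$ on the strictly positive elements of $\Delta_{\mathscr X}$. Its posterior mean after a multinomial sample with counts $m$ is denoted by $\bar\pi_m$.

**Definition 3 (Realizability)** *A pair $(m,p)$ with $D(m,p)<\infty$ is* realizable *if for every $\delta>0$ there is a prior $\pi$ such that*
$$|\bar\pi_m-p|<\delta\quad\text{and}\quad D(m',\bar\pi_{m'})\le D(m,p)+\delta\ \text{ for all }m'\in\mathbb N_0^{\mathscr X}.$$

### 3.1 Two categories

With two categories, we identify $p\in[0,1]$ with $(p,1-p)$, and write $\operatorname{logit}p:=\log(p/(1-p))$. Multiplying Haldane's improper prior by a function $g$ gives the posterior means
$$p_g(a,b):=\frac{\int_0^1\theta^{a}(1-\theta)^{b-1}g(\theta)\,d\theta}{\int_0^1\theta^{a-1}(1-\theta)^{b-1}g(\theta)\,d\theta}.$$

**Theorem 3** *For every $R>0$ there is a $\gamma=\gamma(R)>0$ with the following property. Let $a,b\ge1$ and $p\in(0,1)$ satisfy*
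$$D((a,b),p)\le R\quad\text{and}\quad|\operatorname{logit}p-\log(a/b)|\le2\gamma.$$
*Then there is a bounded continuous $g\ge\frac12$ on $(0,1)$ such that $p_g(a,b)=p$ and*
$$D\bigl((a',b'),p_g(a',b')\bigr)\le D((a,b),p)\quad\text{for all real }a',b'\ge1.$$

It is essential that $\gamma$ does not depend on $a$ and $b$. The proof solves two limiting problems and shows that their solutions are stable. When both counts are large, the problem becomes Gaussian. When $D((a,b),p)$ is small, it becomes a question about the geometry of Beta densities. An integral of Wilson [11] shows that these densities, suitably scaled, all lie on the unit sphere of one Hilbert space. The tangent hyperplane at any one of them separates it from the others, and provides the required $g$.

### 3.2 Any number of categories

Priors with independent successive splits, as in Connor and Mosimann [12], make $D$ add up over the splits. We can therefore pass to any number of categories without loss in the constant.

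**Theorem 4** *Let $R>0$ and $\gamma=\gamma(R)$. On any finite set of categories, the pair $(m,p)$ is realizable provided that $D(m,p)\le R$ and*
$$\Bigl|\log\frac{|m|\,p_x}{m_x}\Bigr|\le\gamma\quad\text{whenever }m_x>0.$$

## 4 The regular exchangeability of likelihood systems

For each $\mathscr X$ and $r>0$, consider the set of priors
$$\Pi_r:=\{\pi\colon D(m,\bar\pi_m)<r\text{ for all }m\in\mathbb N_0^{\mathscr X}\}.$$
It depends neither on the data nor on a horizon.

### 4.1 Small cut-offs

**Theorem 5** *There is a constant $r_0>0$ such that for all $0<r\le r_0$, all finite non-empty $\mathscr X$ and all $m\in\mathbb N_0^{\mathscr X}$,*
$$\operatorname{cl}\{\bar\pi_m\colon\pi\in\Pi_r\}=\{p\in\Delta_{\mathscr X}\colon D(m,p)\le r\}.$$
*For such $r$, the system $\sigma_r^N$ is regularly exchangeable, representation insensitive and specific for every $N$.*

Together with Proposition 2, this gives affirmative answers to questions (i) and (iv) of [1], and to the question about non-additive $\varphi$ in (ii). By Proposition 1, Eq. (1) holds here with the Generalized Bayes Rule, exactly as in [1, Theorem 11]. So the mixing assumption cannot be removed from that theorem, even if we require the predictions to come from infinite exchangeable sequences.

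### 4.2 Arbitrary cut-offs

For $m\ne0$, define the sample sum of squares $W_m(f):=\sum_xm_x(f(x)-\bar f_m)^2$.

**Theorem 6** *For every $r>0$ there is an $\eta_r>0$ such that the following statements hold for $0<\eta\le\eta_r$.*

1. *The system $\sigma_{r,\eta}^N$ is regularly exchangeable, representation insensitive and specific for every $N$.*
2. *There is a constant $M$, depending only on $r$ and $\eta$, such that for all $\mathscr X$, all $m\neq0$ and all gambles $f$ with $W_m(f)\ge M(\max f-\min f)^2$,*
$$\underline P_{r,\eta}(f|m)=\underline P_r(f|m)=\inf_{\pi\in\Pi_r}\bar\pi_m(f).$$

**Corollary 7** *Let $r>0$ and $0<\eta\le\eta_r$. Suppose that the observations are independent with a common strictly positive mass function $\theta$, and let $f$ be non-constant. Almost surely, the predictive interval $[\underline P_{r,\eta}(f|m),-\underline P_{r,\eta}(-f|m)]$ equals the likelihood interval $\{p(f)\colon D(m,p)\le r\}$ from some sample size onwards. The probability that it contains $\theta(f)$ tends to $\Pr(\chi_1^2\le2r)$.*

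The choice $r\approx1.92$ gives the 95% intervals. By comparison, the predictive intervals of an IDMM contain the sample mean and have width of order $1/n$, so the probability that they contain $\theta(f)$ tends to zero.

## 5 Conclusions

Regular exchangeability, representation insensitivity and specificity do not force the IDMM. They do not force additive lower probability functions, polyhedral credal sets or imprecision of order $1/n$ either. The ordinary likelihood rule meets all three requirements for small cut-offs, and its edited version does so for any cut-off when the price of an edit is small enough.

Two questions remain. (i) Is the unedited system $\sigma_r^N$ regularly exchangeable for all $r$ and $N$? Our arguments would prove this if the condition involving $\gamma$ could be removed from Theorem 3, which concerns two categories only. (ii) How large can $r_0$ and $\eta_r$ be taken? We obtain them by compactness, and have no numerical values.

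## Appendix: Proofs of main results

The function $D(m,\cdot)$ is convex, and continuous as a map into $[0,\infty]$. Let $\psi(w):=w-1-\log w\ge0$. For non-negative real vectors $k$ and $z$, put
$$d(k,z):=\sum_{x\colon k_x>0}k_x\psi(z_x/k_x)+\sum_{x\colon k_x=0}z_x.$$
We use three elementary facts.

**(D1)** For an onto map $\rho$ with fibers $A_y$, factorizing the likelihood gives
$$D(m,p)=D(\rho m,\rho p)+\sum_{y\colon p(A_y)>0}D\bigl(m|_{A_y},p(\cdot|A_y)\bigr).$$

**(D2)** For $z\ne0$ we have $D(k,z/|z|)\le d(k,z)$, with equality if $|z|=|k|$. Indeed, the difference is $|k|\psi(|z|/|k|)$ if $k\ne0$, and $|z|$ otherwise.

**(D3)** A Dirichlet prior $\pi$ whose parameters sum to $\alpha$ has $D(m,\bar\pi_m)\le\alpha$ for all $m$, because $\bar\pi_m\ge m/(|m|+\alpha)$ component-wise.

**Proof of Proposition 1** It suffices to treat $\sigma^N_{r,\eta}$. The sets $\mathscr M(m):=\{p\colon C_\eta(m,p)<r\}$ are non-empty, which gives coherence.

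By (D1) and $|\rho k-\rho m|\le|k-m|$, we have $\rho\mathscr M(m)\subseteq\mathscr M(\rho m)$. Conversely, let $D(k',p')+\eta|k'-\rho m|<r$. By only inserting or only deleting observations in each fiber, we find $k$ with $\rho k=k'$ and $|k-m|=|k'-\rho m|$. Spread $p'_y$ over its fiber in proportion to $k$, or arbitrarily if $k'_y=0$. The resulting $p$ has $\rho p=p'$ and $D(k,p)=D(k',p')$. Hence $\rho\mathscr M(m)=\mathscr M(\rho m)$, which gives representation insensitivity.

If $p\in\mathscr M(m)$ and $p(A)>0$, then $p(\cdot|A)\in\mathscr M(m|_A)$ by (D1). Conversely, let $k'$ and $p'$ on $A$ satisfy $D(k',p')+\eta\bigl|k'-m|_A\bigr|<r$. Extend $k'$ to $k$ by the counts $m$ outside $A$, and extend $p'$ by zero. We choose $p$ as follows.

- If $k'\ne0$, let $p$ equal $|k'|p'/|k|$ on $A$ and $m/|k|$ outside $A$. Then $D(k,p)=D(k',p')$.
- If $k'=0\ne k$, let $p=\delta p'+(1-\delta)k/|k|$ for a small $\delta>0$.
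- If $k=0$, let $p=p'$.

In each case $p\in\mathscr M(m)$, $p(A)>0$ and $p(\cdot|A)=p'$. Passing to the closed convex hull of $\mathscr M(m)$ does not change the infimum of $p(f|A)$, so Eq. (1) follows.

Finally, if $m_A>0$, then $p(A)>0$ throughout the compact set $\{D(m,\cdot)\le r\}$. □

**Proof of Proposition 2** The equations $p^2=e^{-r}$ and $4p(1-p)=e^{-r}$ give $\varphi(2,2)=e^{-r/2}$ and $2\varphi(2,1)=1-\sqrt{1-e^{-r}}$. The first is larger, since $t+\sqrt{1-t^2}>1$ for $0<t<1$.

For $m=(1,1,0)$, the likelihood region is the closed convex set $\{p\colon4p_1p_2\ge e^{-r}\}$. It is not a polytope, whereas any set defined by bounds on the probabilities of events is one. □

**Proof of Theorem 3** Fix $R$. Below, $c$ and $C$ denote positive constants that depend at most on $R$.

*Step 1: a compact family of densities.* For $0\le\varepsilon\le2$ and $0\le q\le1$, define $V=V_{\varepsilon,q}$ on $\mathbb R$ by
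$$V(0)=V'(0)=0,\qquad V''(y)=\frac{e^{\varepsilon y}}{(1-q+qe^{\varepsilon y})^2}.$$
Let $\beta_{\varepsilon,q}$ be the probability density proportional to $e^{-V}$. For $\varepsilon=0$ it is standard normal. For $\varepsilon>0$ we have
$$\varepsilon V'(y)=\frac{e^{\varepsilon y}-1}{1-q+qe^{\varepsilon y}}.$$

Since $|(\log V'')'|\le\varepsilon$, we have $e^{-\varepsilon|y|}\le V''(y)\le e^{\varepsilon|y|}$. We also have $V''\le1+\varepsilon|V'|$. For $y\ge0$ this holds because $1-q+qe^{\varepsilon y}\ge1$, and for $y\le0$ it follows from the symmetry $(y,q)\mapsto(-y,1-q)$. Integrating these inequalities gives, uniformly in $\varepsilon$ and $q$,
$$V(y)\ge c|y|-C,\qquad|V'(y)|\le|y|+2V(y).\tag{2}$$

The signed square root of $2V$ is
$$S(y):=y\Bigl(2\int_0^1(1-t)V''(ty)\,dt\Bigr)^{1/2}.$$
It is an increasing diffeomorphism of $\mathbb R$, jointly smooth in $(y,\varepsilon,q)$. For $0\le\kappa\le\sqrt{2R}$, put $y_\pm:=S^{-1}(\pm\kappa)$ and $c^\pm:=(S^{-1})'(\pm\kappa)>0$. Then
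$$\{V\le\kappa^2/2\}=[y_-,y_+],\qquad V'(y_\pm)=\pm\kappa/c^\pm.$$
The numbers $c^\pm$ are smooth in $(\kappa,\varepsilon,q)$, and equal $1$ when $\kappa\varepsilon=0$. Define the kernels
$$K^\pm_{\kappa,\varepsilon,q}:=(\pm c^\pm V'-\kappa)\beta_{\varepsilon,q}.$$
They are jointly continuous in $y$ and the parameters. Using (2), we get
$$|K^\pm_{\kappa,\varepsilon,q}(y)|\le Ce^{-c|y|},\qquad\int K^\pm_{\kappa,\varepsilon,q}=-\kappa.\tag{3}$$

*Step 2: reduction to linear inequalities.* With counts $a,b\ge1$ we associate
$$\varepsilon=\sqrt{1/a+1/b}\le\sqrt2,\qquad q=\frac a{a+b},\qquad y=\frac{\operatorname{logit}\theta-\operatorname{logit}q}{\varepsilon}.\tag{4}$$
Then $D((a,b),\theta)=V(y)$ and $V'(y)=\varepsilon((a+b)\theta-a)$. If $\theta$ has the $\mathrm{Beta}(a,b)$ distribution, $y$ has density $\beta_{\varepsilon,q}$.

Because $V'(y)$ is an increasing affine function of $\theta$, we have $D((a,b),p_g(a,b))\le\kappa^2/2$ exactly when the posterior mean of $V'(y)$ lies between $V'(y_-)$ and $V'(y_+)$. Regarding $g$ as a function of $y$, this says that
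$$\int g\,K^\pm_{\kappa,\varepsilon,q}\le0\quad\text{for both signs}.\tag{5}$$
Equality for the plus sign means that $p_g(a,b)$ is the upper endpoint of the likelihood interval.

For other counts $a',b'\ge1$, the corresponding variable $y'$ satisfies $y=u+\lambda y'$ for some $u\in\mathbb R$ and $\lambda>0$. Their parameters are $\varepsilon'=\lambda\varepsilon$ and $q'=q_u:=qe^{\varepsilon u}/(1-q+qe^{\varepsilon u})$. This suggests the following definitions, which we make for every
$$\omega=(\kappa,\varepsilon,q)\in\Omega:=[0,\sqrt{2R}]\times[0,\sqrt2]\times[0,1].$$
Let $H_\omega:=\{(u,\lambda)\colon\lambda>0,\ \lambda\varepsilon\le2\}$. For bounded continuous $\nu\colon\mathbb R\to\mathbb R$ and $(u,\lambda)\in H_\omega$, let
$$T^\pm_\omega\nu(u,\lambda):=\int\nu(u+\lambda y)\,K^\pm_{\kappa,\lambda\varepsilon,q_u}(y)\,dy.$$
Call $\omega$ *solvable* if there is such a $\nu$ with
$$\tau:=T^+_\omega\nu(0,1)>0,\qquad T^\pm_\omega\nu\le\tau\ \text{ on }H_\omega,\qquad1+\kappa\nu/\tau\ge\tfrac12.\tag{6}$$

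Suppose that $\omega$ is solvable and comes from counts $(a,b)$. Take $g=1+\kappa\nu/\tau$. By (3), the integrals in (5) for the counts $(a',b')$ equal $\kappa\,[T^\pm_\omega\nu(u,\lambda)/\tau-1]$. So (5) holds for all $a',b'\ge1$, with equality for the plus sign at $(a,b)$. Our aim is therefore to show that $\omega$ is solvable whenever $\kappa\varepsilon$ is small.

We need some regularity near $(u,\lambda)=(0,1)$. Put $E_{u,\lambda}(y):=\beta_{\lambda\varepsilon,q_u}((y-u)/\lambda)$. This function has integral $\lambda$ and unique mode $u$. Moreover,
$$T^+_\omega\nu(u,\lambda)=\int\nu L_{u,\lambda},\qquad L_{u,\lambda}:=-c^+\partial_yE_{u,\lambda}-\frac\kappa\lambda E_{u,\lambda},$$
where $c^+$ is evaluated at $(\kappa,\lambda\varepsilon,q_u)$. Writing $V=V_{\varepsilon,q}$, we have $V''_{\lambda\varepsilon,q_u}((y-u)/\lambda)=V''(y)/V''(u)$. It follows that
$$E_{u,\lambda}(y)=\frac{\lambda e^{-AV(y)+By}}{\int e^{-AV(t)+Bt}\,dt},\qquad A=\frac1{\lambda^2V''(u)},\quad B=AV'(u).\tag{7}$$

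Every $(u,\lambda)$-derivative of $E_{u,\lambda}$ or $\partial_yE_{u,\lambda}$ is thus $e^{-AV+By}$ times a polynomial in $y$, $V$ and $V'$, with coefficients continuous in $(\omega,u,\lambda)$. On a small closed disc $U$ around $(0,1)$, independent of $\omega$, $A$ is close to $1$ and $B$ is close to $0$. By (2), the derivatives of order at most two are then bounded by $Ce^{-c|y|}$. This has two consequences:

- The map $(\omega,\nu)\mapsto T^+_\omega\nu\in C^2(U)$ is continuous, for the supremum norm on $\nu$.
- The map $(u,\lambda)\mapsto E_{u,\lambda}$ is differentiable at $(0,1)$ as a map into the Sobolev space $H^1(\mathbb R)$.

*Step 3: stability.* Call $\omega$ *strictly solvable* if there is a continuous $\nu$, with finite limits at $\pm\infty$, such that:

- **(S1)** $\kappa\nu\ge0$, and $\nu(-\infty)=\nu(+\infty)$ if $\varepsilon=0$;
- **(S2)** $\tau:=T^+_\omega\nu(0,1)>0$, $T^-_\omega\nu<\tau$ on $H_\omega$, and $T^+_\omega\nu<\tau$ on $H_\omega\setminus\{(0,1)\}$;
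- **(S3)** at $(0,1)$, the Hessian of $T^+_\omega\nu$ is negative definite, and the functions $\partial_uL$ and $\partial_\lambda L$ are linearly independent.

We claim that every point $\tilde\omega\in\Omega$ sufficiently close to a strictly solvable $\omega$ is solvable.

By (S3), there are continuous compactly supported $\nu_1,\nu_2$ such that the gradients of $T^+_\omega\nu_1$ and $T^+_\omega\nu_2$ at $(0,1)$ form a basis of $\mathbb R^2$. The gradient of $T^+_\omega\nu$ vanishes there by (S2). Solving two linear equations, we find $\tilde\nu=\nu+t_1\nu_1+t_2\nu_2$ such that the gradient of $T^+_{\tilde\omega}\tilde\nu$ vanishes at $(0,1)$, with $t_1,t_2\to0$ as $\tilde\omega\to\omega$. Then $\tilde\tau:=T^+_{\tilde\omega}\tilde\nu(0,1)\to\tau$. Using (S1), the first and third conditions in (6) hold for $\tilde\omega$ near $\omega$.

There is also a fixed disc $U'\subseteq U$ around $(0,1)$ on which $T^+_{\tilde\omega}\tilde\nu$ is concave for all $\tilde\omega$ near $\omega$. On $U'$ it is therefore at most $\tilde\tau$.

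Suppose that the second condition in (6) fails along a sequence $\omega_j\to\omega$, at points $(u_j,\lambda_j)\in H_{\omega_j}$. We may assume that the sign is fixed. If it is the plus sign, the points lie outside $U'$. Since $\tilde\nu\to\nu$ uniformly, (3) gives
$$\liminf_jT^\pm_{\omega_j}\nu(u_j,\lambda_j)\ge\tau.\tag{8}$$
Pass to a subsequence along which $u_j$, $\lambda_j$ and $u_j/\lambda_j$ converge in the extended reals. If $(u_j,\lambda_j)$ has a limit in $\mathbb R\times(0,\infty)$, that limit belongs to $H_\omega$. By dominated convergence, (8) then contradicts (S2).

In all other cases, $\nu(u_j+\lambda_jy)$ converges for almost every $y$ to a constant $\ell$. This is clear if $\lim\lambda_j<\infty$, for then $|u_j|\to\infty$ or $\lambda_j\to0$. If $\lambda_j\to\infty$, the bound $\lambda_j\varepsilon_j\le2$ forces $\varepsilon=0$. In that case $|u_j+\lambda_jy|\to\infty$ for all but at most one $y$, and the two limits of $\nu$ agree by (S1). Now (3) and (S1) show that the sequence in (8) tends to $-\kappa\ell\le0$. This contradiction proves the claim.

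*Step 4: every point with $\kappa=0$ is strictly solvable.* Wilson's integral [11] states that, for $a_1,\dots,a_4>0$,
$$\frac1{2\pi}\int_0^\infty\biggl|\frac{\prod_{j=1}^4\Gamma(a_j+it)}{\Gamma(2it)}\biggr|^2dt=\frac{\prod_{j<l}\Gamma(a_j+a_l)}{\Gamma(a_1+a_2+a_3+a_4)}.$$
Take $(a_1,a_2,a_3)=(a,b,1)$ and let $a_4\downarrow0$. Dominated convergence applies, because $|\Gamma(a_4+it)|^2\le\Gamma(1+a_4)^2/t^2$ near $t=0$, where $|\Gamma(2it)|^{-2}=O(t^2)$, and the tails decay exponentially by Stirling's formula. Since $|\Gamma(it)\Gamma(1+it)/\Gamma(2it)|^2=4\pi t\coth\pi t$, we obtain
$$\int_{\mathbb R}\biggl|\frac{\Gamma(a+it)\Gamma(b-it)}{\Gamma(a)\Gamma(b)}\biggr|^2t\coth(\pi t)\,dt=\frac{ab}{a+b}\qquad(a,b>0).\tag{9}$$
The ratio of Gamma functions is the characteristic function of $\operatorname{logit}\theta$ under $\mathrm{Beta}(a,b)$.

Write $\hat F(\xi):=\int e^{i\xi y}F(y)\,dy$. Put $\Lambda_\varepsilon(\xi):=\xi\coth(\pi\xi/\varepsilon)$ for $\varepsilon>0$, and $\Lambda_0(\xi):=|\xi|$. These weights are even and Lipschitz, and $|\xi|\le\Lambda_\varepsilon(\xi)\le|\xi|+\varepsilon/\pi$. The change of variables in (4) turns (9) into
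$$\int|\hat\beta_{\varepsilon,q}|^2\Lambda_\varepsilon=1\tag{10}$$
for $0<\varepsilon\le2$ and $0<q<1$. By (2), $\beta_{\varepsilon,q}$ is continuous in $(\varepsilon,q)$ as an element of $H^1(\mathbb R)$. So (10) also holds for $\varepsilon=0$ and for $q\in\{0,1\}$.

Fix $\omega=(0,\varepsilon,q)$ and write $\beta=\beta_{\varepsilon,q}=E_{0,1}$. On real functions in $H^1(\mathbb R)$, consider the continuous inner product
$$\langle F,G\rangle:=\int\hat F\,\overline{\hat G}\,\Lambda_\varepsilon.$$
We have $\hat E_{u,\lambda}(\xi)=\lambda e^{iu\xi}\hat\beta_{\lambda\varepsilon,q_u}(\lambda\xi)$ and $\lambda\Lambda_\varepsilon(\xi)=\Lambda_{\lambda\varepsilon}(\lambda\xi)$. Hence (10) gives
$$\|E_{u,\lambda}\|=1\quad\text{for all }(u,\lambda)\in H_\omega.$$

Define the real function $G$ by $\hat G=2\pi\Lambda_\varepsilon\hat\beta$. Both $\beta$ and $y\beta$ belong to $H^1(\mathbb R)$ and $\Lambda_\varepsilon$ is Lipschitz, so $\hat G\in H^1(\mathbb R)$. Therefore $(1+|y|)G\in L^2$, whence $G\in L^1$. Also $\int G=\hat G(0)=2\varepsilon$. Thus $\nu(y):=\int_{-\infty}^yG$ satisfies (S1).

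For $\kappa=0$ the kernels are $K^\pm_{0,\lambda\varepsilon,q_u}=\mp\beta'_{\lambda\varepsilon,q_u}$. Integration by parts and Plancherel's theorem give
$$T^\pm_\omega\nu(u,\lambda)=\pm\int G\,E_{u,\lambda}=\pm\langle E_{0,1},E_{u,\lambda}\rangle.$$
This is at most $1$, with equality exactly when $E_{u,\lambda}=\pm E_{0,1}$. Comparing signs, integrals and modes, we see that equality requires the plus sign, $\lambda=1$ and $u=0$. This proves (S2).

Next, $T^+_\omega\nu=1-\frac12\|E_{u,\lambda}-E_{0,1}\|^2$. Its Hessian at $(0,1)$ is therefore minus the Gram matrix of $\partial_uE$ and $\partial_\lambda E$. By (7), at that point
$$\partial_uE=(y+V'''(0)V+\text{const})\,\beta,\qquad\partial_\lambda E=(2V+\text{const})\,\beta.$$
These are linearly independent, because $1$, $y$ and the strictly convex function $V$ are. They vanish at infinity, so their $y$-derivatives $-\partial_uL$ and $-\partial_\lambda L$ are linearly independent too. This proves (S3).

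*Step 5: every point with $\varepsilon=0$ and $\kappa>0$ is strictly solvable.* Here $\beta$ is the standard normal density, $K^\pm=(\pm y-\kappa)\beta$, and $H_\omega=\mathbb R\times(0,\infty)$. In the coordinates $s=\lambda/\sqrt{1+\lambda^2}$ and $t=\mp u/\sqrt{1+\lambda^2}$, a Gaussian integration gives
$$T^\pm_\omega\beta=\sqrt{1-s^2}\;\beta(t)\,(st-\kappa).$$
This is positive exactly on the convex set $\{0<s<1,\ st>\kappa\}$, and tends to zero at its boundary and at infinity. On this set its logarithm has a negative definite Hessian. Indeed, the first two factors are log-concave, and $\log(st-\kappa)$ has the negative definite Hessian
$$-\frac1{(st-\kappa)^2}\begin{pmatrix}t^2&\kappa\\\kappa&s^2\end{pmatrix}.$$
So $T^\pm_\omega\beta$ has a unique, non-degenerate global maximizer $(\pm u_*,\lambda_*)$. The maximum $\tau_*>0$ is the same for both signs, and the sets $\{T^\pm_\omega\beta\ge\tau_*/2\}$ are compact.

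We now break the tie between the signs. Since $K^+>0>K^-$ far to the right, there is a continuous compactly supported $\chi\ge0$ with
$$T^+_\omega\chi(u_*,\lambda_*)>0>T^-_\omega\chi(-u_*,\lambda_*).$$
The functions $T^\pm_\omega\chi$ are bounded and smooth. For small $\delta>0$, each of $T^\pm_\omega(\beta+\delta\chi)$ therefore still has a unique, non-degenerate global maximizer. By the implicit function theorem, the maxima are $\tau_*+\delta T^\pm_\omega\chi(\pm u_*,\lambda_*)+O(\delta^2)$. The one for the plus sign is strictly larger. Let $(u_1,\lambda_1)$ be its location, and put
$$\nu(y):=(\beta+\delta\chi)(u_1+\lambda_1y).$$

Then $T^\pm_\omega\nu(u,\lambda)=T^\pm_\omega(\beta+\delta\chi)(u_1+\lambda_1u,\lambda_1\lambda)$. So (S1), (S2) and the Hessian condition hold. Finally, at $(0,1)$ the functions $\partial_uL=-(K^+)'$ and $\partial_\lambda L=-(yK^+)'$ are $\beta$ times polynomials of degrees two and three. They are linearly independent, which completes (S3).

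*Step 6: conclusion.* By Steps 3–5, the solvable points include a neighborhood of $\{\kappa\varepsilon=0\}$ in the compact set $\Omega$. Hence there is a $c_*>0$ such that all points with $\kappa\varepsilon\le c_*$ are solvable. Choose $\gamma>0$ with $2\gamma e^\gamma\le c_*$.

Let $a$, $b$ and $p$ be as in the theorem. If $p=a/(a+b)$, take $g=1$. Otherwise, by exchanging the categories, we may assume that $t:=\operatorname{logit}p-\log(a/b)\in(0,2\gamma]$. Put $\kappa:=\sqrt{2D((a,b),p)}$, so that $p$ is the upper endpoint of the likelihood interval. From $V''(y)\le e^{\varepsilon|y|}$ we get
$$\kappa^2=2V(t/\varepsilon)\le e^tt^2/\varepsilon^2.$$
Thus $\kappa\varepsilon\le c_*$, and Step 2 provides $g$. □

**Proof of Theorem 4** We treat three basic cases and then combine them. With a single category there is nothing to prove.

*(a) No observations.* Every pair $(0,p)$ is realizable. By (D3), we can take a Dirichlet prior with mean close to $p$ and a small parameter sum.

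*(b) Two categories, both observed.* Let the integers $a,b$ and the number $p$ satisfy the assumptions of Theorem 3. Put $D_0:=D((a,b),p)$, and let $g$ be given by that theorem. For $0<\alpha\le1$, consider the prior proportional to $g(\theta)[\theta(1-\theta)]^{\alpha-1}d\theta$. Its posterior mean at $(a,b)$ tends to $p$ as $\alpha\downarrow0$. Let $p'$ be its posterior mean at $(a',b')$.

If $a',b'\ge1$, then $p'=p_g(a'+\alpha,b'+\alpha)$. With $z:=(a'+b'+2\alpha)(p',1-p')$, Theorem 3 and (D2) give $d((a'+\alpha,b'+\alpha),z)\le D_0$. Since $\psi(w)\to\infty$ as $w\to\infty$, the ratios $z_1/a'$ and $z_2/b'$ are bounded by some $C\ge1$ that depends only on $R$. As $\partial d(k,z)/\partial k_x=\log(k_x/z_x)$, it follows that
$$D((a',b'),p')\le d((a',b'),z)\le D_0+2\alpha\log C.$$

If $b'=0<a'$, comparison with $\mathrm{Beta}(a'+\alpha,\alpha)$ gives $1-p'\le2\alpha\sup g/a'$. Hence $D((a',0),p')=-a'\log p'=O(\alpha)$, uniformly in $a'$. The case $a'=0<b'$ is symmetric, and $D(0,p')=0$. So $((a,b),p)$ is realizable.

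*Independent splits.* Let $\mathscr X$ be the disjoint union of non-empty sets $A$ and $B$, and give $\theta(A)$, $\theta(\cdot|A)$ and $\theta(\cdot|B)$ independent priors. The likelihood factorizes, so these three quantities remain independent after any sample $m'$. Their posterior means are $\bar\pi_{m'}(A)$, $\bar\pi_{m'}(\cdot|A)$ and $\bar\pi_{m'}(\cdot|B)$. By (D1), $D(m',\bar\pi_{m'})$ is the sum of the corresponding quantities for the three priors. Consequently, $(m,p)$ is realizable if the three pairs
$$\bigl((m_A,m_B),p(A)\bigr),\qquad\bigl(m|_A,p(\cdot|A)\bigr),\qquad\bigl(m|_B,p(\cdot|B)\bigr)$$
are. A block with probability zero has count zero, and its conditional mass function can be chosen arbitrarily.

*(c) Two categories, one observed.* Let $a\ge1$, $0<p\le1$ and $D_0:=-a\log p$. Take independent variables $B_1,\dots,B_j$, each with distribution $\mathrm{Beta}(j^{-2},D_0/j+j^{-2})$, and let $\theta:=B_1\cdots B_j$.

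This is the probability of the last of $j+1$ categories, when category $i\le j$ has probability $B_1\cdots B_{i-1}(1-B_i)$. By independent splits and (D3), all posterior means in this larger model have $D\le D_0+2/j$. Now pool the first $j$ categories. The prediction after a pooled sample is an average of the pooled predictions after its possible refinements. By (D1) and convexity, it also has $D\le D_0+2/j$. The posterior mean of $\theta$ at $(a,0)$ is
$$\Bigl(\frac{a+j^{-2}}{a+D_0/j+2j^{-2}}\Bigr)^{j},$$
which tends to $e^{-D_0/a}=p$ as $j\to\infty$. So $((a,0),p)$ is realizable.

*The general case.* By (a), we may assume that $m\ne0$. If there are unobserved categories, split them off as one block, using (c) for the split and (a) inside the block. Then split the observed categories repeatedly until only singletons remain.

Consider any of these splits, into blocks $A$ and $B$. By (D1), its contribution to $D(m,p)$ is at most $R$. The numbers $|m|p(A)/m_A$ and $|m|p(B)/m_B$ are averages of the numbers $|m|p_x/m_x$, so they lie in $[e^{-\gamma},e^\gamma]$. Hence
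$$\Bigl|\log\frac{p(A)}{p(B)}-\log\frac{m_A}{m_B}\Bigr|\le2\gamma,$$
and (b) applies. □

**Proof of Theorem 5** Choose $r_0\in(0,1]$ such that $\psi(w)\le r_0$ implies $|\log w|\le\gamma(1)$. Let $r\le r_0$ and $D(m,p)<r$. For each observed category $x$, (D2) gives $m_x\psi(|m|p_x/m_x)\le D(m,p)<r_0$. Since $m_x\ge1$, Theorem 4 shows that $(m,p)$ is realizable.

For $\delta<r-D(m,p)$, the prior in Definition 3 belongs to $\Pi_r$. So $\{\bar\pi_m\colon\pi\in\Pi_r\}$ is a dense subset of $\{D(m,\cdot)<r\}$, which proves the stated equality.

Each prior defines an exchangeable law under which every finite sample has positive probability, and whose predictions are its posterior means. This gives regular exchangeability. Proposition 1 gives the other two properties. □

**Proof of Theorem 6** The function $\psi(w)/\max\{1,w\}$ is continuous, vanishes only at $1$, and has limits $\infty$ at $0$ and $1$ at $\infty$. We can therefore choose $\eta_r>0$ such that
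$$\psi(w)\le\eta_r\max\{1,w\}\quad\Longrightarrow\quad|\log w|\le\gamma(r).\tag{11}$$
Let $0<\eta\le\eta_r$. We may assume that $\mathscr X$ has at least two elements.

*Step 1: optimal edited samples are realizable.* Fix $m$, $f$ and $0\le r'<r$. Call $D(k,p)+\eta|k-m|$ the *cost* of $(k,p)$. The pairs with cost at most $r'$ form a non-empty compact set. Among those that minimize $p(f)$, choose a pair $(k,p)$ of least cost. We claim that it is realizable. For $k=0$ this follows directly from Theorem 4, so let $k\ne0$.

Put $\mu:=p(f)$ and $z:=|k|p$, so that $\sum_xz_x(f(x)-\mu)=0$. By (D2) and the choice of $(k,p)$, every count vector $k'$ and every non-negative $z'\ne0$ satisfy
$$d(k',z')+\eta|k'-m|<d(k,z)+\eta|k-m|\quad\Longrightarrow\quad\sum_xz'_x(f(x)-\mu)>0.\tag{12}$$

Consider an $x$ with $k_x\ge1$ and $w:=z_x/k_x\ne1$. Replacing $z_x$ by $k_x$ lowers $d$, so (12) gives $(1-w)(f(x)-\mu)>0$.

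If $w<1$, then $f(x)>\mu$. Replace $(k_x,z_x)$ by $(k_x-1,z_x-w)$. The sum in (12) becomes negative, so in particular $z'\ne0$. Meanwhile $d$ falls by $\psi(w)$, and the price of the edits rises by at most $\eta$. Hence (12) forces $\psi(w)\le\eta$.

If $w>1$, then $f(x)<\mu$. Replace both $k_x$ and $z_x$ by $\lceil z_x\rceil$. The sum in (12) is then non-positive. Meanwhile $d$ falls by $k_x\psi(w)$, and the price of the edits rises by at most $\eta(\lceil z_x\rceil-k_x)\le\eta k_xw$. Hence $\psi(w)\le\eta w$.

The claim now follows from (11) and Theorem 4.

*Step 2: editing an exchangeable law.* An *$N$-law* is a strictly positive function $h$ on $\{m\colon|m|\le N\}$ such that
$$h(m)=\sum_xh(m+e_x)\quad\text{for }|m|<N.\tag{13}$$
Giving each sequence with counts $m$ the probability $h(m)/h(0)$ defines a strictly positive exchangeable law on $\mathscr X^N$. Its predictions are $p^h_m(x):=h(m+e_x)/h(m)$.

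For $t\ge0$, say that $p$ is *$t$-accessible from $k$* if for all $N>|k|$ and $\delta>0$ there is an $N$-law $h$ with
$$|p^h_k-p|<\delta\quad\text{and}\quad C_\eta(m',p^h_{m'})<t+\delta\ \text{ for all }|m'|<N.$$
Since $C_\eta\le D$, realizability of $(k,p)$ implies that $p$ is $D(k,p)$-accessible from $k$.

Suppose that $p$ is $t$-accessible from $k$. We show that it is $(t+\eta)$-accessible from $k+e_x$, and also from $k-e_x$ if $k_x\ge1$. Observe that changing $m'$ by one observation changes $C_\eta(m',\cdot)$ by at most $\eta$.

For $k-e_x$, take an $(N+1)$-law $h$ as in the definition. The $N$-law $h'(m'):=h(m'+e_x)$ has $p^{h'}_{m'}=p^h_{m'+e_x}$, as required.

For $k+e_x$, take an $(N-1)$-law $h$ as in the definition. Let $h_0$ be the $N$-law on $\mathscr X\setminus\{x\}$ of a Dirichlet prior with parameter sum $\eta$. For $J>0$ and $|m'|=N$, put
$$h'(m'):=\begin{cases}h(m'-e_x)&\text{if }m'_x\ge1,\\ J\,h_0(m')&\text{if }m'_x=0,\end{cases}$$
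and extend $h'$ to smaller samples by (13).

If $m'_x\ge1$, then $h'(m')=h(m'-e_x)$ at every sample size, so $p^{h'}_{m'}=p^h_{m'-e_x}$. If $m'_x=0$, then $h'(m')=Jh_0(m')+O(1)$ as $J\to\infty$. So $p^{h'}_{m'}$ tends to $p^{h_0}_{m'}$, extended by zero at $x$. By (D3) and continuity, $D(m',p^{h'}_{m'})<\eta+\delta$ for large $J$. There are finitely many $m'$, so one $J$ serves for all of them.

*Step 3: regular exchangeability.* Let $\mathscr H$ be the set of $N$-laws $h$ with $C_\eta(m',p^h_{m'})<r$ for all $|m'|<N$. By definition, their predictions dominate $\underline P_{r,\eta}$.

Fix $m$ with $|m|<N$, a gamble $f$ and $0\le r'<r$, and take $(k,p)$ from Step 1. Applying Step 2 along a shortest path from $k$ to $m$ shows that $p$ is $r'$-accessible from $m$. Letting $\delta\downarrow0$ with $\delta<r-r'$, we see that $\mathscr H$ is non-empty and that
$$\inf_{h\in\mathscr H}p^h_m(f)\le p(f)=\min\{p'(f)\colon C_\eta(m,p')\le r'\}.$$
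As $r'\uparrow r$, the right-hand side decreases to $\underline P_{r,\eta}(f|m)$. Together with Proposition 1, this proves statement 1.

*Step 4: when editing has no effect.* Statement 2 is trivial for constant $f$, as $\Pi_r\ne\emptyset$ by (D3). So assume that $\min f=0$ and $\max f=1$. We use the bound
$$\psi(1+y)=\int_0^y\frac{s\,ds}{1+s}\le\frac{y^2}{2(1-t)}\quad\text{for }|y|\le t<1.\tag{14}$$

Let $k\ne0$, $D(k,p)<\infty$ and $0<t<1$. Put $z:=|k|p$ and $v_x:=f(x)-\bar f_k\in[-1,1]$. Note that
$$\psi(w)+\psi(1+y)-(1-w)y=\psi(w(1+y))\ge0.$$
We apply this with $w=z_x/k_x$ and $y=tv_x$ when $k_x>0$, and use $-tz_xv_x\le z_x$ when $k_x=0$. Summing gives
$$t\sum_x(k_x-z_x)v_x\le d(k,z)+\sum_xk_x\psi(1+tv_x).$$
By (D2) and (14), it follows that
$$|k|\,(\bar f_k-p(f))\le\frac{D(k,p)}t+\frac{t\,W_k(f)}{2(1-t)}.\tag{15}$$

Choose $0<c_0<c_1$ with $r-\eta<c_0^2/2$ and $c_1^2/2<r$. Write $n:=|m|$ and $W:=W_m(f)\le n$. The estimates that follow are for $W\to\infty$, and are uniform in $\mathscr X$, $m$ and $f$.

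Suppose that $k\ne m$ and that $(k,p)$ has cost less than $r$. Then $D(k,p)<c_0^2/2$ and $|k-m|<r/\eta$. Consequently $|k|=n+O(1)$ and $\bar f_k=\bar f_m+O(1/n)$. Also $W_k(f)=W+O(1)$, because $W_k(f)=\min_{s\in[0,1]}\sum_xk_x(f(x)-s)^2$. With $t=c_0/\sqrt W$, Eq. (15) yields
$$n(\bar f_m-p(f))\le(c_0+o(1))\sqrt W.$$

On the other hand, let $t=c_1/\sqrt W$ and $p^0_x:=m_x[1-t(f(x)-\bar f_m)]/n$. For large $W$ this is a mass function, and by (D2) and (14),
$$D(m,p^0)\le\frac{c_1^2}{2(1-t)}<r,\qquad n(\bar f_m-p^0(f))=c_1\sqrt W.$$
So there is an $M$, depending only on $r$ and $\eta$, such that for $W\ge M$ every pair $(k,p)$ with $k\ne m$ and cost less than $r$ has $p(f)>p^0(f)$. This gives $\underline P_{r,\eta}(f|m)=\underline P_r(f|m)$.

It also shows that for $D(m,p^0)\le r'<r$, the realizable pair of Step 1 has $k=m$. Its realizing priors belong to $\Pi_r$ when $\delta<r-r'$. Hence
$$\inf_{\pi\in\Pi_r}\bar\pi_m(f)\le\min\{p(f)\colon D(m,p)\le r'\}.$$
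Letting $r'\uparrow r$ gives $\inf_{\pi\in\Pi_r}\bar\pi_m(f)\le\underline P_r(f|m)$. The reverse inequality holds by the definition of $\Pi_r$. □

**Proof of Corollary 7** By the strong law of large numbers, $W_m(f)/|m|$ converges almost surely to the variance of $f$ under $\theta$, which is positive. Theorem 6 therefore eventually applies to both $f$ and $-f$.

The likelihood interval contains $\theta(f)$ exactly when $2\min\{D(m,p)\colon p(f)=\theta(f)\}\le2r$. The left-hand side is the likelihood ratio statistic for one non-trivial linear constraint at an interior point of the multinomial model. By Wilks's theorem [4], it converges in distribution to $\chi^2_1$. □
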